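# Gomory Cuts in Fixed Dimension: Proofs of Length Linear in the Rank, and an All-Integer Algorithm

Claude

*Autonomous unpublished manuscript*

Every rational inequality of Chvátal rank $k$ for a rational polyhedron in $\mathbb R^n$ is shown to have a cutting-plane proof with at most $C_nk$ cuts, where $C_n=(2n)^{O(n)}$ is independent of the data. The classical bound is exponential in $k$. For fixed $n$ and bounded polyhedra, such a proof can be found in time polynomial in $k$ and the input length.

This yields a two-stage all-integer algorithm for bounded pure integer programs whose bound after $O(C_nk)$ cuts is at least as good as that of the $k$th Chvátal closure. On each such problem it therefore attains every objective bound with the least possible number of Gomory cuts, up to a factor depending only on $n$. The guarantee concerns the number of cuts. They are selected with the help of fixed-dimension integer programming, and need not cut off the current solution.

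Key Words: All-integer algorithm, Chvátal rank, cutting-plane proofs, Gomory cuts, integer programming.

## 1. Introduction

Glover's Pseudo Primal-Dual Algorithm comes with two comparisons [10, Theorems 5 and 6]. From a given tableau and source row, its first pivot advances the objective as far as Gomory's all-integer pivot does. Its major iteration advances it as far as a dual simplex pivot does. Neither comparison extends past one iteration, since the competing methods then hold different tableaus.

We ask whether one method can keep up with all others over an entire run. For bounded problems in a fixed number of variables the answer is yes, up to a constant factor in the number of cuts. The competitor may even add every available Gomory cut at each of its steps.

The reason is Theorem 1: in fixed dimension, the number of single cuts needed to prove an inequality is within a constant factor of the number of complete rounds needed. Theorem 2 finds these cuts for bounded polyhedra. Theorem 3 places them in an all-integer algorithm, which restores dual feasibility in $2n$ pivots by Glover's device of adjoining columns. Two examples in the last section mark the limits of the results.

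## 2. Description of the Problem

As in [10], the problem is to maximize $x_0$ over the integer solutions of

$$X=A_0+\sum_{j=1}^n A_j(-t_j),\qquad x_i\ge 0\quad(i=1,\dots,m), \tag{1}$$

where $X=(x_0,\dots,x_m)$ and $A=(a_{ij})$ is an integer matrix. Let $y$ be the initial vector of nonbasic variables $t_j$. It also forms the last $n$ components of $X=X(y)$. The linear constraints define a polyhedron $P\subseteq\mathbb R^n$ in the variables $y$.

We write $\preceq$ for lexicographic order. A tableau is *dual feasible* if $a_{0j}\ge0$ for all $j\ge1$, and *lexicographically dual feasible* if $A_j\succ0$ for all $j\ge 1$.

All polyhedra, inequalities, and chosen points and scalars are rational. For a set $K$, put $h_K(a)=\sup\{ay:y\in K\}$. A *cut* for $K$ is an inequality $ay\le\beta$ with integer coefficients $(a,\beta)$ and $h_K(a)<\beta+1$. Put $P^{(0)}=P$, and obtain the *Chvátal closure* $P^{(k+1)}$ by imposing all cuts for $P^{(k)}$. These sets are polyhedra, and they eventually equal the integer hull [5, 18]. When $P^{(k)}$ is bounded and nonempty, $X^{(k)}$ denotes the lexicographic maximum of $X(y)$ over it.

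The *rank* of an inequality is the least $k$ for which it holds on $P^{(k)}$. A *proof* of it is a sequence of cuts, each for the polyhedron defined by $P$ and its predecessors, after which the inequality holds. The *length* of the proof is the number of cuts. By induction, the $j$th cut of a proof holds on $P^{(j)}$, so length is at least rank.

## 3. The Earlier Algorithms and Bounds

From a source row $a_0+\sum a_j(-t_j)\ge0$ and a number $\lambda>0$, the all-integer algorithms form

$$s=\lfloor a_0/\lambda\rfloor+\sum_j\lfloor a_j/\lambda\rfloor(-t_j)\ge0. \tag{2}$$

This is a cut, since $s$ has integer coefficients in $y$ and exceeds $-1$ on the current polyhedron. We allow as a source row any nonnegative combination of the current constraints and $1\ge0$. Every cut for a nonempty polyhedron then has the form (2) with $\lambda=1$. Following [10, Section 5], we may also adjoin a *zero variable* $w$, with rows $w\ge0$ and $-w\ge0$. Setting $w=0$ turns a cut involving $w$ into an ordinary cut.

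Call a simplex procedure a *Gomory method* if the constraints it adds are cuts. Gomory's fractional algorithm is an example, as are the algorithms of [10, 11, 19]. After $N$ cuts, or $N$ rounds of cuts, all its nonbasic variables are nonnegative on $P^{(N)}$. Hence, for $y\in P^{(N)}$,

$$x_0(y)\le a_{00}\qquad\text{and}\qquad X(y)\preceq A_0, \tag{3}$$

the first if the tableau is dual feasible and the second if it is lexicographically dual feasible.

Two general upper bounds on length are classical. Chvátal, Cook and Hartmann [6] obtain length $(n^{k+1}-1)/(n-1)$ from rank $k$. Cook, Coullard and Turán [8] prove infeasibility with a number of cuts depending only on $n$. Their argument also gives, for an integer objective, a bound proportional to the integrality gap, but the gap is not bounded in terms of the rank. We know of no earlier bound that is independent of the data and subexponential in $k$.

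For the stronger split cuts, Bhardwaj and Narayanan [3] recently constructed proofs of length polynomial in the input in fixed dimension. No such bound holds for Gomory cuts, whose rank can be exponential already in the plane [18]. When $n$ varies, finding a cutting-plane refutation of nearly minimal length is NP-hard [12].

We use the flatness theorem [16] in the following form. There is an integer $\omega=O(n^2)$, $\omega\ge2$, such that every nonempty polyhedron in $\mathbb R^d$, $1\le d\le n$, without integer points has width less than $\omega$ along some nonzero integer vector. (For an unbounded polyhedron, first project along the span of its recession cone.) We also use that in fixed dimension, integer programs can be solved [17], and the vertices of the integer hull of a polytope listed [15], in polynomial time.

## 4. The Closure-Matching Algorithm

Assume that $P$ is bounded. Each major iteration has a parameter $k$. Stage 1 adjoins cuts that bring the linear programming optimum down to $X^{(k)}$ or below. Stage 2 transfers this gain to an all-integer tableau, passing through tableaus that need not be dual feasible.

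**The Closure-Matching Algorithm (CMA).** Begin with $k=1$.

STAGE 1

1. Adjoin the at most $C_nk$ cuts for $P$ supplied by Corollary 1 below. Let $K$ be the polytope defined by these cuts and $P$. If $K$ is empty, stop: there is no integer solution.

2. Let $\hat y$ maximize $X(y)$ lexicographically over $K$. Choose rows $f_1,\dots,f_n$ of a unimodular matrix so that each $f_j$ is maximized over $K$ at $\hat y$, and so that $(f_1y,\dots,f_ny)$ orders points lexicographically as $X(y)$ does. Put $t'_j=\lfloor f_j\hat y\rfloor-f_jy$, and write $t'=Ut+u$.

STAGE 2

3. Adjoin zero variables $w_1,\dots,w_n$, with zero entries in the existing rows. For each $j$, adjoin the cut $s_j=t'_j+w_j\ge0$ and make $s_j$ nonbasic in place of $w_j$.

4. Put $r=-U^{-1}w$. For each $j$, adjoin the cut $r_j\ge0$ and make $r_j$ nonbasic in place of $t_j$.

5. Delete the columns of $r$ and all adjoined rows. If $a_{i0}\ge0$ for $i=1,\dots,m$, stop: $X=A_0$ is optimal. Otherwise double $k$ and return to instruction 1.

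### THEOREMS AND PROOFS

Polyhedra may be unbounded until Theorem 2. We begin with the argument of [8], which lowers a right-hand side by one at bounded cost.

**LEMMA 1.** *Let $K\subseteq\mathbb R^n$ be a polyhedron. Suppose $ay\le\beta$ has integer coefficients, holds on $K\cap\mathbb Z^n$, and satisfies $h_K(a)\le\beta+1$. Then it has a proof from $K$ of length at most $F=(3\omega)^n+1$. For fixed $n$ and bounded $K$, the proof can be found in polynomial time.*

PROOF: We show that a face $\Phi$ of dimension $e$ without integer points can be cut away by $(3\omega)^e$ cuts. Write $\Phi=K\cap\{fy=b\}$, where $fy\le b$ has integer coefficients and holds on $K$. If an integer vector $u$ is bounded above on $\Phi$, duality gives an integer $M$ with $h_K(u+Mf)=h_\Phi(u)+Mb$. The strongest cut with this normal reads $uy\le\lfloor h_\Phi(u)\rfloor$ on $\Phi$.

Suppose the affine hull of $\Phi$ has no integer point, as happens when $e=0$. Then some integer $u$ has a constant fractional value on it, and one cut suffices.

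Otherwise, flatness in the lattice of the affine hull gives an integer $u$, nonconstant on $\Phi$, that takes at most $\omega$ integer values there. Round its upper bound down. The remaining points of $\Phi$ that attain the new bound form a face of smaller dimension. Remove this face by induction, and repeat. The total is at most $\omega(3\omega)^{e-1}+\omega+1\le(3\omega)^e$.

After the face $K\cap\{ay=\beta+1\}$ is removed, $ay\le\beta$ is a cut. For fixed $n$, the construction consists of a bounded number of polynomial-time steps. ∎

This allows us to count in larger units. Let $K\subseteq\mathbb R^d$, $0\le d\le n$, be a polyhedron, and let $S$ be a nonempty set of integer points of $K$, not necessarily all of them. A *move* for $(K,S)$ imposes an inequality $ay\le\beta$ that has integer coefficients, holds on $S$, and satisfies $h_K(a)\le\beta+1$.

Put $K^{[0]}=K$, and obtain $K^{[k+1]}$ by imposing all moves for $(K^{[k]},S)$. Every cut is a move, so $S\subseteq K^{[k]}\subseteq K^{(k)}$. We record three facts.

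**(M1)** A sequence of moves for $K$ is also one for any polyhedron between $S$ and $K$. Thus sequences may be concatenated.

**(M2)** For $v\in\mathbb Z^d\setminus\{0\}$, let $\pi=\pi_v$ be a linear map with kernel $\mathbb Rv$ that takes $\mathbb Z^d$ onto $\mathbb Z^{d-1}$. A sequence of moves for $(\pi K,\pi S)$, composed with $\pi$, is a sequence of moves for $(K,S)$.

**(M3)** Suppose $p\in K$, $a$ is integer, $ay<ap$ on $S$, and $h_K(a)-ap\le\rho$. Then at most $\rho+2$ moves remove $p$: lower the bound on $ay$ by units from $\lceil h_K(a)\rceil$ to $\lceil ap\rceil-1$.

The next lemma adapts the usual reduction of multipliers [8, 18] to moves.

**LEMMA 2.** *Suppose $d\ge1$ and $K$ is described by integer coefficients of absolute value at most $\Delta$, where $\Delta\ge1$. Any move that changes $K$ can be replaced by one, at least as strong on $K$, whose coefficients have absolute value at most $3d\Delta$.*

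PROOF: By duality,
$$\beta-ay=\sum_i\lambda_is_i(y)-g,$$
where $0<g\le1$, $\lambda_i\ge0$, and the $s_i$ are the slacks of at most $d$ defining inequalities. Subtract an integer from each $\lambda_i\ge2$ to bring it into $[1,2)$. The resulting function has integer coefficients of absolute value at most $2d\Delta+1$, and lies between $-1$ and $\beta-ay$ on $K$.

At a point of $S$, either all slacks with altered multipliers vanish, and the value is unchanged, or one of them is at least $1$, and the value is at least $1-g$. So the function is nonnegative on $S$. ∎

Applying the lemma to each move in turn gives a *reduced* sequence, whose $i$th move has coefficients bounded by $(3d)^i\Delta$. Likewise, $K^{[k]}$ is a polyhedron described by coefficients bounded by $(3d)^k\Delta$.

Long segments in integer directions are known to delay the closures [6, 7]. The key step is that at the midpoint of such a segment, the direction of the segment can be discarded at the cost of a factor of three.

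**LEMMA 3.** *Suppose $p\pm2kv\in K$, where $v\in\mathbb Z^d\setminus\{0\}$, and let $\pi=\pi_v$. If $\pi p\in(\pi K)^{[3k]}$, formed relative to $\pi S$, then $p\in K^{[k]}$.*

PROOF: For $0\le j\le k$, put
$$K_j=K\cap\pi^{-1}\big((\pi K)^{[3j]}\big),\qquad Z_j=\tfrac12(p+K_j)+(k-j)[-v,v].$$
Both families decrease with $j$, all their members contain $p$, and $Z_0\subseteq K$ by convexity. We show by induction that $Z_j\subseteq K^{[j]}$. Let $j<k$, and let $ay\le\beta$ be a move for $K^{[j]}$. Then $\beta\ge h_S(a)$ and $\beta\ge h_{Z_j}(a)-1$.

If $av\ne0$, then $|av|\ge1$, so $h_{Z_{j+1}}(a)\le h_{Z_j}(a)-1\le\beta$.

If $av=0$, then $a=\bar a\pi$ for an integer $\bar a$. Three moves with normal $\bar a$ give
$$h_{K_{j+1}}(a)\le\max\{h_S(a),\lceil h_{K_j}(a)\rceil-3\}\le\max\{h_S(a),\,h_{K_j}(a)-2\}.$$
Also $h_{Z_i}(a)=\frac12(ap+h_{K_i}(a))\le h_{K_i}(a)$ for each $i$. Hence $h_{Z_{j+1}}(a)$ is at most $h_S(a)$ or at most $h_{Z_j}(a)-1$. In either case it is at most $\beta$. ∎

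Now fix a target inequality $cy\le\beta$, and put $\operatorname{cap}K=K\cap\{cy\ge\beta\}$. For a nonempty polyhedron $E$, define its *lattice length*
$$\ell(E)=\sup\{\sigma\ge0:\ \sigma v\in E-E\text{ for some }v\in\mathbb Z^d\setminus\{0\}\}.$$
It is finite exactly when $E$ is bounded. Call $p$ *$\sigma$-central* if $cp>\beta$ and $p\pm\sigma v\in\operatorname{cap}K$ for some nonzero integer $v$.

The next lemma passes from removing single points to shrinking the whole cap. It is a quantitative Helly argument in the spirit of [1].

**LEMMA 4.** *Let $d\ge1$ and $\sigma\ge0$. Suppose each $\sigma$-central point can be removed from $K$ by at most $N$ moves. Then at most $2d^2N$ moves produce $K'$ such that either the target holds on $K'$, or $\ell(\operatorname{cap}K')<d(d+1)\sigma$. For $\sigma=0$, the first alternative holds.*

PROOF: Start with $L=K$, and write $Y=\operatorname{cap}L$. As long as the target fails on $L$ and $\ell(Y)\ge(d+1)\sigma$, the set $Y$ contains a $\sigma$-central point $p$:

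- If $Y$ is bounded, take its centroid. It lies in the relative interior and satisfies the standard inclusion $Y-Y\subseteq(d+1)(Y-p)$.
- If $Y$ is unbounded, take $p=y+\sigma v$, where $y\in Y$, $cy>\beta$, and $v$ is an integer recession direction.

Choose a reduced sequence of at most $N$ moves *for $K$* that removes $p$. Impose its inequalities on $L$, and repeat. There are only finitely many such sequences, so the process stops.

If the target now holds on $L$, it follows from at most $d$ inequalities of $L$. Concatenate the at most $d$ sequences that contain them.

Otherwise $Y$ is a nonempty polytope with $\ell(Y)<(d+1)\sigma$. Let $e=\dim Y$. Choose $w_1,\dots,w_e\in Y-Y$ spanning a parallelepiped of greatest volume. Extend them to a basis of $\mathbb R^d$, with coordinate functions $f_1,\dots,f_d$. By maximality, $f_i$ varies by at most $1$ on $Y$ for $i\le e$. It is constant on $Y$ for $i>e$.

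Each of the $2d$ bounds $\min_Yf_i\le f_i\le\max_Yf_i$ follows from at most $d$ inequalities of $Y$. Concatenating at most $2d^2$ sequences therefore gives $K'$ whose cap satisfies all these bounds. Any difference of two points of that cap is $\sum_{i\le e}\theta_iw_i$ with $|\theta_i|\le1$, and so lies in $d(Y-Y)$. Thus $\ell(\operatorname{cap}K')\le d\,\ell(Y)$. ∎

We next show that a cap of small lattice length is cheap to remove. The integer normals come from flatness applied to a polar set.

**LEMMA 5.** *Let $B\subseteq\mathbb R^d$ be a polyhedron containing $0$, and let $\ell>0$. Suppose that $\pm\sigma v\in B$, with $v$ integer and nonzero, implies $\sigma\le\ell$. Then for every $u$ there is an integer $a$ with $h_B(a-u)\le\omega\ell$.*

PROOF: Let $D=\{z:h_B(z)\le\omega\ell\}$. If $u+D$ has no integer point, then $D$ has width less than $\omega$ along some nonzero integer $v$. Since $0\in D$, there is $\omega'\in(0,\omega)$ with $|zv|\le\omega'$ on $D$. By polarity, $\pm(\omega\ell/\omega')v\in B$, a contradiction. ∎

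Put $G=n\cdot n!\,(12\omega)^n$. Part (b) below replaces $c$ by an integer vector that respects the relevant nearby integer points, an idea akin to that of [9].

**LEMMA 6.** *Suppose the target holds on $S$. Let $p\in K$, $cp>\beta$, and $E=\operatorname{cap}K$.*

*(a) If $\ell(E)\le\ell$, where $\ell\ge1$, and $cp-\beta\ge\eta\,(h_K(c)-\beta)$, where $\eta>0$, then at most $2\omega\ell/\eta$ moves remove $p$.*

*(b) If $\ell(E)\le1$, then at most $6G+2$ moves remove $p$.*

PROOF: (a) If $p\pm\sigma v\in K$, one of these two points lies in $E$, as does $p$. So Lemma 5 applies to $B=K-p$. With $\mu=2\omega\ell/(cp-\beta)$, it gives an integer $a$ such that
$$a(y-p)\le\mu\,c(y-p)+\omega\ell\qquad(y\in K).$$
The right side is negative on $S$ and at most $2\omega\ell/\eta-\omega\ell$ on $K$. Since $\omega\ell\ge2$, (M3) applies with the stated count.

(b) Scale the target so that $h_K(c)=\beta+1$, attained at $q$. Put $\|u\|=h_{E-E}(u)$ and $\tau(y)=\max\{0,\beta-cy\}$. For $y\in K$, the point $q+(y-q)/(1+\tau(y))$ lies in $E$. Hence
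$$|u(y-q)|\le(1+\tau(y))\|u\|,\qquad |u(y-p)|\le(2+\tau(y))\|u\|. \tag{4}$$

By Lemma 5 with $B=E-E$, every vector is within $\omega$ of an integer vector in this seminorm. Walk from $0$ to any integer vector in steps of seminorm at most $\omega$, and round the intermediate points. This shows that the integer vectors of seminorm at most $3\omega$ generate $\mathbb Z^d$. Choose linearly independent $b_1,\dots,b_d$ among them.

The set $S_0=\{y\in S:\tau(y)\le1\}$ is bounded, hence finite. If it is nonempty, let $z$ maximize $c$ on it, and put
$$\Gamma=\{u:uy\le uz\text{ for all }y\in S_0\}.$$
If it is empty, put $\Gamma=\mathbb R^d$. In either case $c\in\Gamma$.

In the coordinates $u=\sum\xi_ib_i$, the inequalities of $\Gamma$ have the integer coefficients $b_i(y-z)$. By (4), these have absolute value at most $12\omega$. Intersect $\Gamma$ with a $\xi$-orthant containing $c$. By Cramer's rule, this pointed cone has integer generators with $|\xi_i|\le(d-1)!\,(12\omega)^{d-1}$. Carathéodory's theorem now gives a sum of at most $d$ terms
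$$3Gc=\sum_i\mu_ig_i,\qquad \mu_i\ge0,\quad g_i\in\Gamma\cap\mathbb Z^d,\quad\sum_i\|g_i\|\le G.$$

Round $\mu_i$ up if $g_i(p-z)\ge0$, and down otherwise. If $S_0$ is empty, round either way. The resulting integer vector $a$ lies in $\Gamma$ and satisfies $\|a-3Gc\|\le G$. If $S_0$ is nonempty, then $a(p-z)\ge3Gc(p-z)>0$, so $ay\le az<ap$ on $S_0$.

For all $y\in K$, (4) gives
$$a(y-p)\le3G\,c(y-p)+(2+\tau(y))G.$$
If $\tau(y)>1$, then $c(y-p)<-\tau(y)$, and the right side is negative. If $\tau(y)\le1$, it is at most $6G$. So (M3) applies with $\rho=6G$. ∎

**LEMMA 7.** *Put $\alpha_0=0$ and*
$$\alpha_d=16d^3(d+1)(\alpha_{d-1}+\omega)+2d^2(6G+2).$$
*If the target holds on $S$ and $\ell(\operatorname{cap}K)\le\ell$, where $\ell\ge1$, then the target can be derived by at most $\alpha_d\ell$ moves.*

PROOF: For $d=0$ we have $K=S$. Let $d\ge1$, $E=\operatorname{cap}K$, and $\varepsilon=1/(2d(d+1))$. We claim that every $\varepsilon\ell$-central point $p$ can be removed by at most
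$$N=2(\alpha_{d-1}+\omega)\ell/\varepsilon$$
moves. Let $p\pm\varepsilon\ell v\in E$, with the sign of $v$ chosen so that $cv\ge0$, and let $\pi=\pi_v$. Then
$$cp-\beta\ge\varepsilon\ell\,cv. \tag{5}$$

First, $\pi E$ has lattice length at most $2\ell/\varepsilon$. To see this, suppose $\sigma\bar u\in\pi E-\pi E$, with $\sigma>0$ and $\bar u$ integer and nonzero. Then $\sigma(u+\theta v)\in E-E$ for some scalar $\theta$ and some integer $u$ with $\pi u=\bar u$. Dirichlet's theorem gives integers $i,j$ with $1\le i\le1/\varepsilon$ and $|i\theta-j|\le\varepsilon$. Since $2\varepsilon\ell v\in E-E$,
$$iu+jv\in\Big(\frac1{\varepsilon\sigma}+\frac1{2\ell}\Big)(E-E).$$
The left side is a nonzero integer vector, so the factor is at least $1/\ell$. Hence $\sigma\le2\ell/\varepsilon$.

Next put $R=K\cap\{cy\le\beta\}$. Every $y\in K$ with $\pi y\in\pi R$ satisfies
$$cy\le\beta+\ell\,cv. \tag{6}$$
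Indeed, if $cy>\beta$, then $cv>0$. The segment from $y$ in direction $-v$ down to level $\beta$ lies in $E$, so $(cy-\beta)/cv\le\ell$.

By duality, (6) follows from the constraints of $K$ and a single inequality $f\pi y\le b$, where $f\bar y\le b$ holds on $\pi R\supseteq\pi S$. The points of $\pi K$ that violate this inequality lie in $\pi E$. If there are any, the corresponding cap of $\pi K$ is their closure, and also lies in $\pi E$. By induction and (M2), at most $2\alpha_{d-1}\ell/\varepsilon$ moves establish (6).

If $p$ survives these moves, then (5) and (6) allow us to apply Lemma 6(a) to the new polyhedron with $\eta=\varepsilon$. This proves the claim.

By Lemma 4, at most $2d^2N$ moves either derive the target or reduce the bound $\ell$ to $\ell/2$. Repeat while the bound exceeds $1$. The costs form a geometric series with sum at most
$$4d^2N=16d^3(d+1)(\alpha_{d-1}+\omega)\ell.$$
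Lemma 6(b), followed by Lemma 4 with $\sigma=0$, then finishes in at most $2d^2(6G+2)$ moves. ∎

We can now prove the main result.

**THEOREM 1.** *There is $C_n=(2n)^{O(n)}$ such that, for every rational polyhedron $P\subseteq\mathbb R^n$, every rational inequality of rank $k$ has a shortest proof of length between $k$ and $C_nk$.*

PROOF: Put $\gamma_0=0$ and $\gamma_d=6d^2\gamma_{d-1}+2d(d+1)\alpha_d$. We show by induction on $d$ that for $k\ge1$, a target valid on $K^{[k]}$ can be derived by at most $\gamma_dk$ moves. The case $d=0$ is trivial.

Let $p$ be $2k$-central, with direction $v$ and projection $\pi=\pi_v$. Since $p\notin K^{[k]}$, Lemma 3 shows that $\pi p$ violates some inequality of $(\pi K)^{[3k]}$. By induction and (M2), at most $3\gamma_{d-1}k$ moves remove $p$.

By Lemma 4, at most $6d^2\gamma_{d-1}k$ moves therefore either derive the target or leave a cap of lattice length less than $2d(d+1)k$. The target holds on $S\subseteq K^{[k]}$, so Lemma 7 completes the induction.

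Now take $K=P$ and $S=P\cap\mathbb Z^n$. If $S$ is empty, Lemma 1 proves $0\le-1$ with $F$ cuts. Otherwise an inequality of rank $k\ge1$ holds on $P^{[k]}\subseteq P^{(k)}$, and Lemma 1 replaces each move by at most $F$ cuts. Thus $C_n=F\gamma_n$ suffices, and the recurrences give $C_n=(2n)^{O(n)}$. The lower bound was noted in Section 2. ∎

The proof refers to an inequality of $(\pi K)^{[3k]}$, which is not given to us. The next theorem overcomes this.

**THEOREM 2.** *Fix $n$. Given a rational polytope $P\subseteq\mathbb R^n$, a rational inequality, and an integer $k\ge1$, one can find, in time polynomial in $k$ and the input length, either a proof of the inequality with at most $C_nk$ cuts or a point of $P^{(k)}$ that violates it.*

PROOF: If $P$ has no integer point, use Lemma 1. Otherwise let $S$ be the list of vertices of its integer hull, which defines the same moves as $P\cap\mathbb Z^n$. We reduce every sequence of moves by Lemma 2. After $N$ moves, the coefficients therefore have $O(N+\log\Delta)$ digits.

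*Lemma 4 needs only polynomially many removals.* Here "polynomially" refers to $N$ and the lengths of $K$ and the target. All the sets $Y$ have vertices of polynomial length. While $\dim Y$ stays constant, measure volume after a fixed coordinate projection that is bijective on the affine hull of $Y$. This volume lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. By Grünbaum's theorem [14], cutting off the centroid removes at least a third of it. The dimension can drop at most $d$ times.

In fixed dimension, centroids, projections and dual solutions are computable in polynomial time. Lattice lengths and their directions are found by integer programming. The $w_i$ can be chosen among the vertices of $Y-Y$.

*Lemma 7 takes time polynomial in its input and $\ell$.* The vectors of Lemma 6 are found by an integer program in $a$. Its constraints are those of (M3), written for the points of $S$ and the vertices of $K$. Lemma 7 uses Lemma 4 at most $O(1+\log\ell)$ times. It thus makes polynomially many calls in dimension $d-1$, each with input of polynomial length and parameter $O(\ell)$. The depth of recursion is at most $n$.

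We now solve two tasks by simultaneous induction on $d$.

$(\mathrm V_d)$ Given a target, derive it by at most $\gamma_dk$ moves, or return a point of $K^{[k]}$ that violates it.

$(\mathrm R_d)$ Given $p\in K$, remove it by at most $\gamma_dk$ moves, or report correctly that $p\in K^{[k]}$.

Both are trivial for $d=0$. For $(\mathrm V_d)$, return a violating point of $S$ if there is one. Otherwise follow the proof of Theorem 1, submitting each $\pi p$ to $(\mathrm R_{d-1})$ with parameter $3k$. If membership is ever reported, then $p\in K^{[k]}$ by Lemma 3, and we return $p$. If not, the derivation is completed.

For $(\mathrm R_d)$, consider
$$W=\{c\in[-1,1]^d:\ c(y-p)\le-\delta\text{ for all }y\in K^{[k]}\}.$$
If $p\notin K^{[k]}$, then $p$ violates an inequality of $K^{[k]}$ with integer coefficients bounded by $(3d)^k\Delta$. The violation is at least the reciprocal of the common denominator of $p$. As $K$ is bounded, we can compute $\delta>0$ of polynomial length such that, in this case, $W$ contains a ball of radius $\delta$.

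Run the central-cut ellipsoid method [13, Theorem 3.2.1] on $W$. If every query is answered with a separating hyperplane, it encloses $W$ in an ellipsoid of smaller volume than that ball, after polynomially many queries of polynomial length. Queries outside the cube are answered directly. For a query $c$ in the cube, apply $(\mathrm V_d)$ to $cy\le cp-\delta$.

- If the inequality is derived, then $p$ is removed, and we stop.
- If the returned point is $p$, we report membership.
- Any other returned point $y$ has $c(y-p)>-\delta$, so $y-p$ separates $c$ from $W$.

If the ellipsoid method runs to its end, $W$ contains no ball of radius $\delta$, and so $p\in K^{[k]}$.

Again the recursion has bounded depth, so the time is polynomial. Finally, apply $(\mathrm V_n)$ to $P$, and expand each move by Lemma 1 relative to $P$ and the preceding moves. ∎

For an inequality of positive finite rank, trying $k=1,2,4,\dots$ produces a proof at most $2C_n$ times as long as the shortest. The time is polynomial in the rank and the input length. We next obtain the cuts required at instruction 1.

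**COROLLARY 1.** *Let $P$ in (1) be bounded, and let $k\ge1$. At most $C_nk$ cuts produce a polytope $K$ that is empty if $P$ has no integer point, and otherwise satisfies $X(y)\preceq X^{(k)}$ for all $y\in K$. For fixed $n$, they can be found in time polynomial in $k$ and the input length.*

PROOF: Lemma 1 handles the first case. In the second, let $\mathcal V$ consist of all vertices of polytopes described by integer coefficients bounded by $(3n)^{\gamma_nk}\Delta$. It contains the vertices of $P^{[k]}$, and those of every polytope that $(\mathrm V_n)$ can produce from $P$, whatever the target.

Let $c$ be the linear part of $\sum_iM^{m+1-i}x_i(y)$. For a sufficiently large $M$ of polynomial length, $c$ orders $\mathcal V$ as $X$ does, and its values at distinct points of $\mathcal V$ differ by at least $1$.

Bisect on $\beta$, applying $(\mathrm V_n)$ to $cy\le\beta$. Keep a lower value at which a violating point of $P^{[k]}$ is known, and an upper value at which a derivation is known. Initially these are $\min_Pc-1$ and $\max_Pc$. Once they differ by at most $1$, the polytope $K'$ given by the derivation satisfies
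$$h_{K'}(c)<h_{P^{[k]}}(c)+1.$$
Both maxima are attained in $\mathcal V$. So the lexicographic maximum over $K'$ is at most that over $P^{[k]}\subseteq P^{(k)}$. Expanding the moves into cuts gives $K\subseteq K'$. ∎

**THEOREM 3.** *Let $P$ in (1) be bounded. If it has no integer point, the CMA stops within $C_n$ cuts. Otherwise, for every $k\ge1$, within $4(C_n+2n)k$ cuts the CMA produces an all-integer, lexicographically dual feasible tableau with*
$$A_0\preceq X^{(k)}.$$
*If $X^{(k)}$ is integer, the algorithm has by then stopped with an optimal solution. For fixed $n$, the time to reach this tableau is polynomial in $k$ and the input length.*

PROOF: The first statement follows from Corollary 1.

To justify instruction 2, take, in order, the $n$ rows of $X(y)$ whose linear parts are independent of all earlier rows. By the Hermite normal form, their matrix is a lower triangular matrix with positive diagonal times a unimodular matrix. Let the latter have rows $g_1,\dots,g_n$. Then $(g_1y,\dots,g_ny)$ gives the same order as $X(y)$.

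Put $f_j=\sum_{i\le j}M^{j-i}g_i$ for a positive integer $M$. This preserves both the order and unimodularity. For each vertex $y\ne\hat y$ of $K$, the first nonzero $g_i(y-\hat y)$ is negative. So $\hat y$ maximizes every $f_j$ once $M$ is large, and an $M$ of polynomial length suffices.

Both $t$ and $t'$ are unimodular coordinate systems, so $U$ is unimodular and $u$ is integer. At instruction 3, $s_j$ is the cut (2), with $\lambda=1$, from the source row $f_j\hat y-f_jy+w_j\ge0$. Its coefficient on $w_j$ is $1$.

At instruction 4, $r_j$ is a nonnegative integer combination of the rows $\pm w_i\ge0$, and so is its own cut. Moreover,
$$r=t-U^{-1}(s-u),$$
so $r_j$ has coefficient $1$ on $t_j$ and involves no other $t_i$. All $2n$ pivots therefore preserve integrality. Deleting the columns of $r$ sets $w=0$ and leaves $s=t'$ nonbasic.

Increasing $t'_j$ alone decreases $f_jy$ and fixes the other $f_iy$. Hence every new column $A_j$, $j\ge1$, is lexicographically positive. At $t'=0$ we have $f_jy\le f_j\hat y$ for all $j$, so $A_0\preceq X(\hat y)$. By Corollary 1, the iteration with parameter $k'$ thus ends with $A_0\preceq X^{(k')}$, using at most $C_nk'+2n$ cuts.

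Let $k'$ be the first power of two that is at least $k$. The parameters up to $k'$ sum to less than $4k$, and $X^{(k')}\preceq X^{(k)}$. This gives the count. Each iteration computes its cuts from the original constraints, so the time bound follows as well.

Finally, let $X^*$ be the lexicographically greatest integer solution. Each iteration ends with $X^*\preceq A_0$. If the algorithm stops, then $A_0=X^*\preceq X^{(k)}$. If $X^{(k)}$ is integer, it equals $X^*$, and $A_0\preceq X^{(k)}$ forces $A_0=X^*$, so the algorithm stops. ∎

Since the closures reach the integer hull, the CMA is finite. Combining Theorem 3 with (3) gives the comparison sought in Section 1.

**COROLLARY 2.** *Let $P$ be bounded and contain an integer point. Suppose any Gomory method reaches a dual feasible tableau after $N\ge1$ cuts, or $N$ rounds of cuts. Then the CMA attains an objective bound at least as good within $4(C_n+2n)N$ cuts. If that tableau is lexicographically dual feasible and displays an integer optimum, the CMA has stopped by then.*

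## 5. Example Problems and Comments

The first example, a counting argument from [6], shows that the constant in Theorem 1 must grow exponentially with $n$.

**EXAMPLE PROBLEM 1.** Let
$$D_n=\{y\in[0,1]^n:\ \|y-z\|_1\ge\tfrac12\text{ for all }z\in\{0,1\}^n\}.$$
Each of these $2^n$ conditions is linear on the cube. The polytope has no integer point, and such a polytope in the cube has an empty $n$th closure [4].

Omitting any one condition admits an integer point, so a proof of infeasibility must use all of them. Each cut needs at most $n$ earlier inequalities, and the final contradiction needs at most $n+1$. Hence
$$C_n\ge(2^n-n-1)/n^2.$$

Like the second stage of Glover's algorithm, the CMA uses cuts that the current solution satisfies. The next example shows that this freedom is needed. It separates Gomory cutting-plane *proofs* from cutting-plane *algorithms* in the sense of [2], in which each cut must remove a current linear programming optimum.

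**EXAMPLE PROBLEM 2.** Let $H$ be a positive integer, let $o=(\frac12,\frac12,\frac12)$, and put
$$Y_j=\{(y,z)\in D_3\times\mathbb R:\ j\le z\le4H-j-2H\|y-o\|_1\}.$$
Maximize $z$ over the integer points of $P=Y_0$. The data have $O(\log(H+1))$ digits, and $P^{(3)}$ is empty. We show that more than $H$ cuts are needed to prove infeasibility if each must remove an optimum of the current relaxation.

The center $p$ of any facet of the cube lies in $D_3^{(1)}$. Indeed, for integer $a$, either $ap$ is an integer, or it is a half-integer and some edge midpoint of that facet has value at least $ap+\frac12$. By convexity, $D_3^{(1)}$ contains every $y$ with $\|y-o\|_1\le\frac12$. Also $\|y-o\|_1\le1$ on $D_3$, so $Y_j$ projects onto $D_3$ for $j\le H$.

Suppose the current relaxation lies between $Y_j$ and $P$, where $j<H$. Its optima have $z\ge4H-j$, hence $\|y-o\|_1\le\frac12$. A cut not involving $z$ is a cut for $D_3$, so it removes none of them. A cut involving $z$ holds on $Y_{j+1}$, because each point of $Y_{j+1}$ can move one unit up or down within $Y_j$. After $H$ cuts, the relaxation therefore still contains the nonempty set $Y_H$. The CMA stops within $C_4$ cuts for every $H$.

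The CMA is not a faster way to solve integer programs, since its choice rule already calls on [15] and [17]. Its running time is polynomial in the rank, which may be exponential in the input length. What the theorems determine is how many Gomory cuts each individual problem requires in fixed dimension, and how to find a sequence of that order. We do not know whether the same guarantee can be had from a rule as simple as those of [10], using one source row at a time.
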